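# On the uniform convexity and smoothness of unitarily invariant norms and of convex functions of singular values

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how much convexity and smoothness can be lost in passing from a vector function to the associated function of singular values, when perturbations are measured in the Ky Fan $k$-norm or in any other unitarily invariant norm. We first estimate the linearization error of the weighted Ky Fan $k$-norm, with constants that depend neither on the dimension nor on the singular values. We deduce that the unitary matrix space $C_E$ is uniformly convex (uniformly smooth) if and only if the symmetric sequence space $E$ is, without renorming and without lattice convexity assumptions. Convexity of power type $q>2$ and smoothness of power type $p<2$ are preserved. For power type 2, a logarithmic factor can be lost, and an example shows that its exponent cannot be lowered. For absolutely symmetric convex functions, including Moreau-Yosida regularizations, a Hölder constant of the gradient of exponent $\alpha<1$, taken from the norm to its dual, grows by a factor $O(1/(1-\alpha))$. For Lipschitz gradients, we find the worst-case factor for every norm, up to absolute constants. For the Ky Fan $k$-norm on $m\times n$ matrices with $m\ge n\ge 2$, it is $\max\{1,n/k^2\}$.

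**Key Words:** uniform convexity, unitarily invariant norm, weighted Ky Fan $k$-norm, Moreau-Yosida regularization

**AMS subject classifications:** 46B20, 47B10, 15A60, 49J52, 90C25

## 1 Introduction

In this paper, we study the quantitative passage of first and second order properties from vectors to matrices. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $m\ge n\ge2$. A convex function $f$ on $\mathbb R^n$ that is invariant under signed permutations defines a convex function
$$F(X):=f(\sigma(X)),\qquad X\in\mathbb K^{m\times n},$$
where $\sigma(X)$ is the vector of singular values of $X$ in non-increasing order. Every unitarily invariant norm arises in this way. For instance, the vector $k$-norm, which adds up the $k$ largest absolute values, gives the Ky Fan $k$-norm.

Wu, Ding, Sun and Toh [17] analyzed the Moreau-Yosida regularization of the vector $k$-norm in preparation for large scale problems involving the Ky Fan $k$-norm. They also singled out the weighted $k$-norm for further study. Their plan of treating vectors first has worked well for qualitative properties, such as subgradient formulas [12], the differentiability and semismoothness of spectral operators [8] and, for functions of eigenvalues, twice epi-differentiability [7]. The complexity of a proximal method, however, depends on constants. These should not deteriorate with the dimension or with the gaps between singular values, and they are often measured in a norm other than the Frobenius norm (see, e.g., [10]).

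For norms, this is a classical question. Let $E$ be a symmetric sequence space, and let $C_E$ be the space of compact operators whose singular values lie in $E$. Is $C_E$ uniformly convex whenever $E$ is? Arazy [2] showed that strict convexity passes from $E$ to $C_E$. The moduli of the Schatten classes were found by Tomczak-Jaegermann [15], and the sharp inequalities by Ball, Carlen and Lieb [3]. Tomczak-Jaegermann [16] also proved that $C_E$ has convexity of power type $q$ and smoothness of power type $p$ if $E$ is $p$-convex and $q$-concave as a lattice, with both constants equal to one, where $1<p\le2\le q<\infty$. Further results are due to Xu [18] and to Chilin, Krygin and Sukochev [5]; see the survey [6]. To our knowledge, the available results on uniform convexity either assume such lattice conditions or change the norm.

We answer the question without extra assumptions. The answer follows from an estimate that holds for every $F$ as above, every unitarily invariant norm, and every point at which $F$ has a subgradient. Let $\omega_f(\tau)$ and $\omega_F(\tau)$ be the largest linearization errors of $f$ and $F$ over perturbations of norm at most $\tau$. Theorem 4.1 states that
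$$\omega_f(\tau)\le\omega_F(\tau)\le C\,\tau^2\int_\tau^\infty\frac{\omega_f(s)}{s^3}\,ds, \tag{1}$$
where $C$ is an absolute constant. Our other main results are the following.

- $C_E$ is uniformly convex (uniformly smooth) if and only if $E$ is. Up to absolute constants, each modulus loses at most one logarithmic factor, and power types other than 2 are preserved (Theorems 4.2 and 4.3).
- Power type 2 is not preserved in general. For each $\theta<1$, there is a space $E$ with modulus of smoothness $O(\tau^2)$ such that the modulus of $C_E$ is not $O(\tau^2\log^\theta(1/\tau))$ (Theorem 5.2).
- If $\nabla f$ is Hölder continuous of exponent $\alpha<1$ from a norm to its dual, then so is $\nabla F$, with a dimension-free constant (Corollary 4.1). For $\alpha=1$, the worst-case loss is of order $\max_{z\ne0}\|z\|_2^2/\|z\|^2$, where the norm is scaled so that coordinate vectors have length one (Theorem 5.1). Thus Lipschitz constants in the Ky Fan $k$-norm are preserved up to a bounded factor exactly when $k$ is at least of order $\sqrt n$.

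The weighted $k$-norm is the key to these results. Once a subgradient $g$ of $f$ is fixed, the linearization error of $F$ is the sum of a vector error and the error of the weighted Ky Fan $k$-norm with weights $g$. We show in Theorem 3.1 that, in the Hermitian setting, the largest such error is attained up to an absolute factor by a direct sum of $2\times2$ perturbations. The integral in (1) is the second order counterpart of the one found by Aleksandrov and Peller [1] for $\varphi(A)-\varphi(B)$, where $\varphi$ is a scalar function. Their proof uses Littlewood-Paley theory. Ours combines the standard greedy bound for three-dimensional matchings with a splitting of a commutator.

The paper is organized as follows. Section 2 collects the facts that we need. Section 3 treats the weighted Ky Fan $k$-norm. In Section 4, we prove (1) and derive its consequences. Section 5 deals with the quadratic case, and Section 6 lists some related questions.

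**Notation.** Let $[n]:=\{1,\dots,n\}$, and let $e_i$ be the $i$-th coordinate vector. For a vector $z$, $|z|$ is the vector of absolute values, $z^\downarrow$ is the non-increasing rearrangement, and $\|z\|_p$ is the $\ell_p$ norm. We set $\|z\|_{(k)}:=\sum_{i\le k}|z|^\downarrow_i$, and we write $a\prec_w b$ if $\|a\|_{(k)}\le\|b\|_{(k)}$ for all $k$. For $g=|g|^\downarrow$, the weighted vector $k$-norm and the weighted Ky Fan $k$-norm are
$$\|z\|_{[g]}:=\sum_i g_i|z|_i^\downarrow,\qquad \|X\|_{[g]}:=\|\sigma(X)\|_{[g]},$$
where $k$ is the number of positive weights. For matrices, $\langle A,B\rangle:=\operatorname{Re}\operatorname{tr}A^*B$, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The eigenvalues of a Hermitian matrix $A$, in non-increasing order, form the vector $\lambda(A)$. Unless stated otherwise, $C$ and $c$ denote positive absolute constants that may change from line to line.

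## 2 Preliminaries

### 2.1 Absolutely symmetric functions

A function on $\mathbb R^n$ is *absolutely symmetric* if it is invariant under signed permutations. Throughout, $\|\cdot\|$ is an absolutely symmetric norm with $\|e_1\|=1$, and $\|\cdot\|^\circ$ is its dual norm. Both lie between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. For matrices, we put $\|X\|:=\|\sigma(X)\|$. The dual of this norm is $\|X\|^\circ=\|\sigma(X)\|^\circ$.

We use the following facts from [4, Chapters III and IV]. If $a\prec_w b$, then $\|a\|\le\|b\|$ and $\|a\|_{[g]}\le\|b\|_{[g]}$. For any matrices $A$ and $B$ of the same size,
$$\langle A,B\rangle\le\langle\sigma(A),\sigma(B)\rangle,\quad \sigma(A+B)\prec_w\sigma(A)+\sigma(B),\quad \sigma(A)-\sigma(B)\prec_w\sigma(A-B). \tag{2}$$
If $A$ and $B$ are Hermitian, then also
$$\langle A,B\rangle\le\langle\lambda(A),\lambda(B)\rangle,\qquad \lambda(A)-\lambda(B)\prec_w\sigma(A-B). \tag{3}$$

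The next proposition is due to Lewis [12].

**Proposition 2.1** *Let $f$ be closed, proper, convex and absolutely symmetric, and let $F=f\circ\sigma$. Then $F$ is closed, proper and convex, and $F^*=f^*\circ\sigma$. Moreover, $G\in\partial F(X)$ if and only if $g:=\sigma(G)$ is a subgradient of $f$ at $x:=\sigma(X)$ and there are unitary matrices $U$ and $V$ such that*
$$X=U\operatorname{Diag}(x)V^*,\qquad G=U\operatorname{Diag}(g)V^*. \tag{4}$$

### 2.2 Moduli of convexity and smoothness

For a normed space $\mathcal X$ of real dimension at least two, define
$$\rho_{\mathcal X}(\tau):=\sup\Big\{\tfrac12\big(\|x+h\|+\|x-h\|\big)-1\ \Big|\ \|x\|=1,\ \|h\|\le\tau\Big\},$$
$$\delta_{\mathcal X}(\varepsilon):=\inf\Big\{1-\tfrac12\|x+y\|\ \Big|\ \|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge\varepsilon\Big\}.$$
The space is *uniformly smooth* if $\rho_{\mathcal X}(\tau)=o(\tau)$ as $\tau\to0$. It is *uniformly convex* if $\delta_{\mathcal X}>0$ on $(0,2]$. It has *smoothness of power type* $p$ if $\rho_{\mathcal X}(\tau)\le K\tau^p$, and *convexity of power type* $q$ if $\delta_{\mathcal X}(\varepsilon)\ge K\varepsilon^q$, for some $K>0$. Clearly $\tau-1\le\rho_{\mathcal X}(\tau)\le\tau$. The following results of Lindenstrauss and Figiel can be found in [9] and [13, Section 1.e].

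**Proposition 2.2** *Let $\mathcal X^\circ$ be the dual space of $\mathcal X$.*

(i) $\rho_{\mathcal X^\circ}(\tau)=\sup\{\tau\varepsilon/2-\delta_{\mathcal X}(\varepsilon)\mid0\le\varepsilon\le2\}$.

(ii) *The function $\delta_{\mathcal X}(\varepsilon)/\varepsilon$ is non-decreasing.*

(iii) *There is an absolute constant $A$ such that $\rho_{\mathcal X}(s)/s^2\le A\,\rho_{\mathcal X}(\tau)/\tau^2$ whenever $s\ge\tau>0$.*

For a convex function $\varphi$ and $g\in\partial\varphi(x)$, we call $\varphi(x+h)-\varphi(x)-\langle g,h\rangle$ a *linearization error*. It is nonnegative, and it is at most the second difference $\varphi(x+h)+\varphi(x-h)-2\varphi(x)$.

**Lemma 2.1** *Let $\varphi$ be a finite convex function on a finite dimensional normed space, and let $0<\alpha\le1$. If*
$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^\circ\le L\|x-y\|^\alpha\quad\text{for all }x,y, \tag{5}$$
*then every linearization error is at most $L\|h\|^{1+\alpha}/(1+\alpha)$. Conversely, if every linearization error is at most $M\|h\|^{1+\alpha}$, then $\varphi$ is differentiable and (5) holds with $L=4M$.*

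**Proof.** The first claim follows by integration. In the second, differentiability is immediate. Let $R$ be the linearization error at $x$, and let $\|z\|\le\tau:=\|y-x\|$. Then
$$\langle\nabla\varphi(y)-\nabla\varphi(x),z\rangle\le R(y-x+z)-R(y-x)\le M(2\tau)^{1+\alpha}.$$
Taking the supremum over $z$ gives (5). □

## 3 The linearization error of the weighted Ky Fan k-norm

### 3.1 The Hermitian case

Let $x,g,s\in\mathbb R^N$ be non-increasing, with $s\ge0$. Put $X=\operatorname{Diag}(x)$ and $G=\operatorname{Diag}(g)$. For a Hermitian matrix $H$, define
$$D(H):=\langle g,\lambda(X+H)\rangle-\langle G,X+H\rangle .$$
Denote $\xi_{ij}:=|x_i-x_j|$ and $\gamma_{ij}:=|g_i-g_j|$. To each triple $(i,j,l)\in[N]^3$ with $i<j$, assign the weight
$$w(i,j,l):=\gamma_{ij}\min\{s_l,\ s_l^2/\xi_{ij}\},$$
where the minimum is $s_l$ if $\xi_{ij}=0$. A *packing* is a set of triples whose pairs $\{i,j\}$ are disjoint and whose third entries are distinct. Let $\Phi$ be the largest total weight of a packing.

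For a unitary matrix $U$, let
$$\Gamma:=GU-UG,\qquad T:=\sum_l\sigma_l(\Gamma)s_l,\qquad Q:=\sum_{i,j}|U_{ij}|^2\gamma_{ij}\xi_{ij}.$$
Note that $\Gamma_{ij}=(g_i-g_j)U_{ij}$.

**Lemma 3.1** *Suppose that $\sigma(H)\prec_w s$ and $X+H=U\operatorname{Diag}(\lambda(X+H))U^*$. Then*
$$D(H)\le T,\qquad \sigma(XU-UX)\prec_w2s,\qquad Q\le2T.$$

**Proof.** Let $G':=UGU^*$, so that $G'-G=-\Gamma U^*$. By (3), $\langle G',X\rangle\le\langle G,X\rangle$. Hence
$$D(H)=\langle G'-G,X+H\rangle\le\langle G'-G,H\rangle\le T.$$
With $y:=\lambda(X+H)$, we have $(XU-UX)U^*=U\operatorname{Diag}(y-x)U^*-H$. The second claim now follows from (2) and (3). Since $x$ and $g$ are ordered in the same way, $Q=\langle\Gamma,XU-UX\rangle$, and the third claim follows from (2). □

The next lemma bounds the entries of $\Gamma$ that connect nearby values of $g$.

**Lemma 3.2** *For $b>0$, let $\Gamma_b$ be obtained from $\Gamma$ by keeping the entries with $\big|\lfloor g_i/b\rfloor-\lfloor g_j/b\rfloor\big|\le1$ and setting the others to zero. Then $\|\Gamma_b\|_{\rm op}\le5b$.*

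**Proof.** For $r\in\mathbb Z$, let $P_r$ be the coordinate projector onto $\{i\mid\lfloor g_i/b\rfloor=r\}$. For $d\in\{-1,0,1\}$ and any $a\in\mathbb R$,
$$P_r\Gamma P_{r+d}=(G-aI)P_rUP_{r+d}-P_rUP_{r+d}(G-aI).$$
Take $a$ to be the midpoint of the union of the two intervals of length $b$ that are involved. The block then has norm at most $b$ if $d=0$, and at most $2b$ if $d=\pm1$. For fixed $d$, the blocks occupy disjoint sets of rows and of columns. Adding the bounds for the three values of $d$ gives the result. □

The following lemma is the main step.

**Lemma 3.3** *For every unitary matrix $U$, we have $T\le Q/5+5760\,\Phi$.*

**Proof.** We build a packing greedily. At each step, we add a triple of largest weight among those compatible with the triples already chosen. When $(i,j,l)$ is chosen, set $u_i=u_j=v_l:=w(i,j,l)$. All other $u_i$ and $v_l$ are zero. Any triple was still available when the first chosen triple that meets it was selected. Therefore
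$$w(i,j,l)\le\max\{u_i,u_j,v_l\}\ \text{ for all triples},\qquad\sum_iu_i\le2\Phi,\qquad\sum_lv_l\le\Phi. \tag{6}$$

Let $\beta_l$ be the largest integer power of 2 not exceeding $\sigma_l(\Gamma)/40$, with $\beta_l=0$ if $\sigma_l(\Gamma)=0$. Put
$$z_l:=\beta_ls_l,\qquad I_l:=\{i\in[N]\mid u_i<z_l/8\}.$$
Then $T\le80\sum_lz_l$. The numbers $\beta_l$ and $z_l$, and hence the sets $I_l$, are non-increasing in $l$. Call $l$ *regular* if
$$v_l<z_l/8\qquad\text{and}\qquad N-|I_l|<l/4.$$
If $l$ is not regular, then $z_l\le8v_l$ or $z_l\le8u^\downarrow_{\lceil l/4\rceil}$. So (6) gives
$$\sum_{l\text{ not regular}}z_l\le8\Phi+32\cdot2\Phi=72\,\Phi. \tag{7}$$

Now let $l$ be regular, so that $z_l>0$, and put $\theta_l:=8s_l/\beta_l$. Suppose that $i,j\in I_l$ and $\gamma_{ij}\ge\beta_l$. By (6), the corresponding weight is less than $z_l/8$, whereas $\gamma_{ij}s_l\ge z_l$. Hence $\gamma_{ij}s_l^2/\xi_{ij}<\beta_ls_l/8$. We have shown that
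$$i,j\in I_l,\quad\gamma_{ij}\ge\beta_l\quad\Longrightarrow\quad\xi_{ij}\ge\theta_l\gamma_{ij}. \tag{8}$$

For $t\in\mathbb Z$, let $\mathcal L_t$ be the set of regular $l$ with $2^t\le\theta_l<2^{t+1}$. Fix $t$ with $\mathcal L_t\neq\emptyset$, and let $I:=\bigcup_{l\in\mathcal L_t}I_l$. For $i,j\in I$, define
$$l(i):=\max\{l\in\mathcal L_t\mid i\in I_l\},\qquad b_i:=\beta_{l(i)},\qquad b_{ij}:=\max\{b_i,b_j\}.$$
Let $\Gamma^t$ be obtained from $\Gamma$ by keeping only the entries with
$$i,j\in I\qquad\text{and}\qquad\big|\lfloor g_i/b_{ij}\rfloor-\lfloor g_j/b_{ij}\rfloor\big|\ge2.$$
For such an entry, take $l=\min\{l(i),l(j)\}$. Then $i,j\in I_l$ and $\gamma_{ij}>b_{ij}=\beta_l$. By (8), $\xi_{ij}\ge2^t\gamma_{ij}$. Summing a geometric series for each entry, we obtain
$$\sum_t2^t\|\Gamma^t\|_F^2\le\sum_{\gamma_{ij}>0}|U_{ij}|^2\gamma_{ij}^2\sum_{t:\,2^t\le\xi_{ij}/\gamma_{ij}}2^t\le2Q. \tag{9}$$

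Next, let $l\in\mathcal L_t$, and let $P$ be the coordinate projector onto $I_l$. For $i\in I_l$, the number $b_i$ is a power of 2 not exceeding $\beta_l$. Group the entries of $P(\Gamma-\Gamma^t)P$ according to the value $b$ of $b_{ij}$. Each group consists of two rectangular submatrices of $\Gamma_b$, namely those given within $I_l\times I_l$ by
$$b_i=b,\ b_j\le b\qquad\text{and}\qquad b_i<b,\ b_j=b.$$
By Lemma 3.2,
$$\|P(\Gamma-\Gamma^t)P\|_{\rm op}\le10\,(\beta_l+\beta_l/2+\cdots)=20\beta_l .$$
The matrix $\Gamma-P\Gamma P$ has rank at most $2(N-|I_l|)<l/2$. Weyl's inequalities for singular values therefore give
$$40\beta_l\le\sigma_l(\Gamma)\le\sigma_{\lceil l/2\rceil}(P\Gamma P)\le\sigma_{\lceil l/2\rceil}(\Gamma^t)+20\beta_l .$$
Each singular value of $\Gamma^t$ is used for at most two values of $l$. Thus $\sum_{l\in\mathcal L_t}\beta_l^2\le\|\Gamma^t\|_F^2/200$. Since $z_l=\theta_l\beta_l^2/8\le2^t\beta_l^2/4$ for $l\in\mathcal L_t$, it follows from (9) that
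$$\sum_{l\text{ regular}}z_l\le\frac1{800}\sum_t2^t\|\Gamma^t\|_F^2\le\frac Q{400}.$$
Together with (7), this yields $T\le80\,(Q/400+72\Phi)$. □

**Theorem 3.1** *Let $x,g,s\in\mathbb R^N$ be non-increasing, with $s\ge0$. Then*
$$\frac{\Phi}{5}\le\max\{D(H)\mid H=H^*,\ \sigma(H)\prec_ws\}\le10^4\,\Phi.$$

**Proof.** By Lemmas 3.1 and 3.3, $T\le2T/5+5760\,\Phi$. Hence $D(H)\le T\le9600\,\Phi$.

For the lower bound, take an optimal packing. Set $H_{ij}=H_{ji}=s_l/2$ for each of its triples, and let all other entries be zero. Then $\sigma(H)\prec_ws$. In the block $\{i,j\}$, the eigenvalues $x_i$ and $x_j$ each move outwards by
$$\tfrac12\Big(\sqrt{\xi_{ij}^2+s_l^2}-\xi_{ij}\Big)\ge\tfrac15\min\{s_l,\ s_l^2/\xi_{ij}\}.$$
The rearrangement inequality now gives $D(H)\ge\Phi/5$. □

### 3.2 The rectangular case

Let $X,G\in\mathbb K^{m\times n}$ be as in (4), with $x=|x|^\downarrow$ and $g=|g|^\downarrow$. The linearization errors of the weighted Ky Fan $k$-norm and of the weighted vector $k$-norm are
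$$\Delta(H):=\|X+H\|_{[g]}-\langle G,X+H\rangle,\qquad\Delta(h):=\|x+h\|_{[g]}-\langle g,x+h\rangle .$$

Put $N:=m+n$, and for $Z\in\mathbb K^{m\times n}$ let
$$\widehat Z:=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}.$$
For $a\in[N]$, define $\epsilon_a\in\mathbb R^n$ by
$$\epsilon_a:=e_a\ \ (a\le n),\qquad\epsilon_a:=0\ \ (n<a\le m),\qquad\epsilon_a:=-e_{N+1-a}\ \ (a>m).$$
Then $\lambda_a(\widehat Z)=\langle\epsilon_a,\sigma(Z)\rangle$. One unitary matrix diagonalizes both $\widehat X$ and $\widehat G$, with their eigenvalues in non-increasing order. Thus Section 3.1 applies to $\widehat X$ and $\widehat G$, and
$$D(\widehat H)=2\Delta(H).$$
For $a<b$ and $r:=\epsilon_a-\epsilon_b$, we have
$$\xi_{ab}=\langle r,x\rangle,\qquad\gamma_{ab}=\langle r,g\rangle. \tag{10}$$
If $r\neq0$, then $r$ has one of the forms $\pm e_i\pm e_j$, $\pm e_i$, $\pm2e_i$. In each case, the reflection $z\mapsto z-2\langle r,z\rangle r/\|r\|_2^2$ is a signed permutation.

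**Theorem 3.2** *For every $H\in\mathbb K^{m\times n}$, there are vectors $h^0,h^1,\ldots\in\mathbb R^n$ with $h^\nu\prec_w2^{\nu+2}\sigma(H)$ such that*
$$\Delta(H)\le6\cdot10^4\sum_{\nu\ge0}4^{-\nu}\Delta(h^\nu).$$

**Proof.** Apply Theorem 3.1 with $s=\sigma(\widehat H)$. This vector lists each singular value of $H$ twice, followed by zeros. Take an optimal packing and discard the triples of weight zero. For a remaining triple $\mathfrak t=(a,b,l)$, write $r_{\mathfrak t}$, $\xi_{\mathfrak t}$, $\gamma_{\mathfrak t}$, $s_{\mathfrak t}$, $w_{\mathfrak t}$ for $\epsilon_a-\epsilon_b$, $\xi_{ab}$, $\gamma_{ab}$, $s_l$, $w(a,b,l)$.

Each coordinate occurs in only two of the vectors $\epsilon_a$. Hence the support of $r_{\mathfrak t}$ meets the supports of at most two other triples, and the packing splits into three classes with disjoint supports within each class. Let $\mathcal E$ be a class of total weight at least $\Phi/3$.

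Let $\mathcal E_\nu$ consist of those $\mathfrak t\in\mathcal E$ for which $\nu$ is the least nonnegative integer with $\xi_{\mathfrak t}\le2^\nu s_{\mathfrak t}$. For these triples, $w_{\mathfrak t}\le2^{1-\nu}\gamma_{\mathfrak t}s_{\mathfrak t}$. Define
$$h^\nu:=-2^\nu\sum_{\mathfrak t\in\mathcal E_\nu}s_{\mathfrak t}\,\frac{2r_{\mathfrak t}}{\|r_{\mathfrak t}\|_2^2}.$$
Each $2r_{\mathfrak t}/\|r_{\mathfrak t}\|_2^2$ is a sum of at most two signed coordinate vectors, and each singular value of $H$ is used at most twice. Therefore $h^\nu\prec_w2^{\nu+2}\sigma(H)$.

Put $z:=x+h^\nu$. By (10) and the disjointness of the supports, $\langle r_{\mathfrak t},z\rangle=\xi_{\mathfrak t}-2^{\nu+1}s_{\mathfrak t}\le-2^\nu s_{\mathfrak t}$ for $\mathfrak t\in\mathcal E_\nu$. Let $\pi$ be the product of the reflections associated with $\mathcal E_\nu$. Since $\|r_{\mathfrak t}\|_2^2\le4$,
$$\Delta(h^\nu)\ge\langle g,\pi z-z\rangle=-\sum_{\mathfrak t\in\mathcal E_\nu}\frac{2\gamma_{\mathfrak t}\langle r_{\mathfrak t},z\rangle}{\|r_{\mathfrak t}\|_2^2}\ge2^{\nu-1}\sum_{\mathfrak t\in\mathcal E_\nu}\gamma_{\mathfrak t}s_{\mathfrak t}\ge4^{\nu-1}\sum_{\mathfrak t\in\mathcal E_\nu}w_{\mathfrak t}.$$
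Thus $\Phi\le12\sum_\nu4^{-\nu}\Delta(h^\nu)$. The conclusion follows from $2\Delta(H)\le10^4\Phi$. □

## 4 Transfer of the moduli from vectors to matrices

### 4.1 Convex functions of singular values

Let $f$ and $F$ be as in Proposition 2.1. Fix $G\in\partial F(X)$, and let $x=\sigma(X)$ and $g=\sigma(G)$. Define
$$R_f(h):=f(x+h)-f(x)-\langle g,h\rangle,\qquad R_F(H):=F(X+H)-F(X)-\langle G,H\rangle,$$
and
$$\omega_f(\tau):=\sup_{\|h\|\le\tau}R_f(h),\qquad\omega_F(\tau):=\sup_{\|H\|\le\tau}R_F(H).$$
Since $\langle G,X\rangle=\langle g,x\rangle$, we have the identity
$$R_F(H)=R_f\big(\sigma(X+H)-x\big)+\Delta(H). \tag{11}$$

**Theorem 4.1** *There is an absolute constant $C$ such that (1) holds for every closed proper convex absolutely symmetric function $f$, every absolutely symmetric norm, every $G\in\partial F(X)$ and every $\tau>0$.*

**Proof.** The first inequality in (1) follows by taking $H=U\operatorname{Diag}(h)V^*$.

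For the second, the symmetry of $f$ gives
$$f(x+h)=f(|x+h|^\downarrow)\ge f(x)+\langle g,|x+h|^\downarrow-x\rangle .$$
This says that $\Delta(h)\le R_f(h)$. Let $\|H\|\le\tau$. By (2), $\|\sigma(X+H)-x\|\le\tau$. Hence (11) and Theorem 3.2 yield
$$R_F(H)\le\omega_f(\tau)+6\cdot10^4\sum_{\nu\ge0}4^{-\nu}\omega_f(2^{\nu+2}\tau).$$
As $\omega_f$ is non-decreasing, $\omega_f(a)\le\frac83a^2\int_a^{2a}\omega_f(s)s^{-3}\,ds$ for every $a>0$. Apply this with $a=\tau$ and $a=2^{\nu+2}\tau$, and sum. □

In particular, for $1\le p<2$,
$$\omega_f(\tau)\le K\tau^p\ \text{ for all }\tau\quad\Longrightarrow\quad\omega_F(\tau)\le\frac{CK}{2-p}\,\tau^p\ \text{ for all }\tau. \tag{12}$$

**Corollary 4.1** *Let $f$ be closed, proper, convex and absolutely symmetric.*

(i) *If $f$ is finite and $\nabla f$ satisfies (5) with $0<\alpha<1$, then $\nabla F$ satisfies (5) with $L$ replaced by $CL/(1-\alpha)$.*

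(ii) *The same implication holds with $\nabla f$ and $\nabla F$ replaced by the Euclidean proximal mappings of $f$ and $F$.*

(iii) *Let $q>2$ and $p=q/(q-1)$. If $R_f(h)\ge\mu\|h\|^q$ for all $h$, where $\mu>0$, then $R_F(H)\ge\mu\big((2-p)/C\big)^{q-1}\|H\|^q$ for all $H$.*

**Proof.** Part (i) follows from Lemma 2.1 and (12).

For (ii), the proximal mapping of $f$ is the gradient of $\varphi:=(f+\frac12\|\cdot\|_2^2)^*$, which is the Moreau-Yosida regularization of $f^*$. By Proposition 2.1, the proximal mapping of $F$ is the gradient of $\varphi\circ\sigma$. So (i) applies.

For (iii), the conjugate of $R_f$ is the linearization error of $f^*$ at $g$ with subgradient $x$. It is at most the conjugate of $\mu\|\cdot\|^q$, which is a multiple of $(\|\cdot\|^\circ)^p$. Apply (12) to $f^*$ and the dual norm, and conjugate again. Multiplying a $p$-homogeneous function by $B$ multiplies its conjugate by $B^{1-q}$, which gives the stated constant. □

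### 4.2 Unitarily invariant norms

**Theorem 4.2** *Let $E=(\mathbb R^n,\|\cdot\|)$ and $M=(\mathbb K^{m\times n},\|\cdot\|)$, where $m\ge n\ge2$. There are absolute constants $C$ and $c$ with the following properties.*

(i) *For all $\tau>0$,*
$$\rho_M(\tau)\le C\tau^2\int_\tau^\infty\rho_E(s)s^{-3}\,ds.$$
*In particular, $\rho_M(\tau)\le C\rho_E(\tau)\log(e/\tau)$ for $0<\tau\le1$.*

(ii) *For $0<\varepsilon\le2$,*
$$\delta_M(\varepsilon)\ge\frac{\delta_E(c\varepsilon)}{\log(e/(c\varepsilon))}.$$

(iii) *Let $1<p<2$ and $q=p/(p-1)$. If $\rho_E(\tau)\le K\tau^p$ for all $\tau$, then $\rho_M(\tau)\le CK\tau^p/(2-p)$. If $\delta_E(\varepsilon)\ge K\varepsilon^q$ for all $\varepsilon$, then $\delta_M(\varepsilon)\ge K\big((2-p)/C\big)^{q-1}\varepsilon^q$.*

**Proof.** (i) Take $f=\|\cdot\|$, $\|X\|=1$ and any $G\in\partial F(X)$. Then $\omega_f\le2\rho_E$. For $\|H\|\le\tau$,
$$\tfrac12\big(\|X+H\|+\|X-H\|\big)-1=\tfrac12\big(R_F(H)+R_F(-H)\big)\le\omega_F(\tau).$$
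So Theorem 4.1 gives the first bound.

Now let $\tau\le1$. By Proposition 2.2(iii), the interval $[\tau,1]$ contributes at most $A\rho_E(\tau)\log(1/\tau)$ to $\tau^2\int_\tau^\infty\rho_E(s)s^{-3}\,ds$. The interval $[1,\infty)$ contributes at most $\tau^2$. Since $\rho_E(2)\ge1$, we also have $\tau^2\le4A\rho_E(\tau)$. This proves the second bound.

(ii) Let $0<\varepsilon\le1$ with $\delta_E(\varepsilon)>0$, and put $s_0:=2\delta_E(\varepsilon)/\varepsilon$. By Proposition 2.2(ii), $\delta_E(t)\ge s_0t/2$ for $t\ge\varepsilon$. Parts (i) and (iii) of that proposition then give
$$\rho_{E^\circ}(s)\le\frac{s\varepsilon}2\quad(s\le s_0),\qquad\rho_{E^\circ}(s)\le\frac{A\varepsilon s^2}{2s_0}\quad(s\ge s_0).$$
For $s\ge s_0/\varepsilon$, we use $\rho_{E^\circ}(s)\le s$ instead. Take $\tau:=s_0/\log(e/\varepsilon)$. Applying (i) to the dual norm, we obtain
$$\rho_{M^\circ}(\tau)\le C\Big(\frac{\tau\varepsilon}2+\frac{A\varepsilon\tau^2}{2s_0}\log\frac1\varepsilon+\frac{\varepsilon\tau^2}{s_0}\Big)\le B\tau\varepsilon,$$
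where $B$ is an absolute constant. Suppose that $\varepsilon':=2(B+1)\varepsilon\le2$. Then Proposition 2.2(i) yields
$$\delta_M(\varepsilon')\ge\frac{\tau\varepsilon'}2-\rho_{M^\circ}(\tau)\ge\tau\varepsilon=\frac{2\delta_E(\varepsilon)}{\log(e/\varepsilon)}.$$
This proves (ii) with $c=1/(2B+2)$.

(iii) The first claim follows from (i). For the second, Proposition 2.2(i) gives
$$\rho_{E^\circ}(\tau)\le\sup_{\varepsilon\ge0}\,(\tau\varepsilon/2-K\varepsilon^q)=:K'\tau^p.$$
Hence $\rho_{M^\circ}(\tau)\le BK'\tau^p$ with $B=C/(2-p)$. Therefore
$$\delta_M(\varepsilon)\ge\sup_{\tau>0}\,(\tau\varepsilon/2-BK'\tau^p)=B^{1-q}K\varepsilon^q.\qquad\square$$

We now pass to infinite dimensions. Let $\|\cdot\|$ be an absolutely symmetric norm on the space $c_{00}$ of finitely supported real sequences, and let $E$ be the completion. Let $C_E$ be the completion, under $\|\sigma(\cdot)\|$, of the finite rank operators on a real or complex separable Hilbert space of infinite dimension. A uniformly convex or uniformly smooth symmetric sequence space is reflexive, and so it is always of this form.

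**Theorem 4.3** *The space $C_E$ is uniformly convex if and only if $E$ is. It is uniformly smooth if and only if $E$ is. The estimates of Theorem 4.2 hold with $C_E$ in place of $M$, after an adjustment of the absolute constants. In particular, $E$ and $C_E$ have the same power types $q>2$ of convexity and the same power types $p<2$ of smoothness.*

**Proof.** The space $E$ embeds isometrically in $C_E$ as the diagonal operators. This gives the implications from $C_E$ to $E$.

Conversely, any two finite rank operators may be viewed as $n\times n$ matrices for some $n$. The moduli of the subspace $\mathbb R^n$ of $E$ are no worse than those of $E$, and the constants in Theorem 4.2 do not depend on $n$. The estimates therefore extend to $C_E$ by density. Uniform convexity follows from Theorem 4.2(ii). If $E$ is uniformly smooth, then
$$\frac{\rho_{C_E}(\tau)}\tau\le C\int_1^\infty\frac{\rho_E(\tau u)}{\tau u}\,\frac{du}{u^2}\longrightarrow0\qquad(\tau\to0)$$
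by dominated convergence. □

## 5 The quadratic case

The integral in (1) diverges when $\omega_f$ is quadratic. In this section, we show that this reflects a real loss. A vector perturbation can be made to meet curvature on only one scale at a time, while a matrix perturbation meets it on all scales at once.

### 5.1 A smooth majorant of a weighted vector k-norm

Fix an integer $J\ge1$, and let $a_j:=(4J)^{-j}$ for $j\in[J]$.

**Lemma 5.1** *There is a convex function $\varphi\ge0$ on $\mathbb R^J$ with $\varphi(0)=0$ such that, for all $t,h\in\mathbb R^J$ and $S\subseteq[J]$,*
$$\varphi(t)\ge\sum_{j\in S}\big(a_j|t_j|-2a_j^2\big),\qquad\varphi(t+h)+\varphi(t-h)-2\varphi(t)\le6\|h\|_\infty^2 .$$

**Proof.** Let $\chi(r)$ equal $0$ on $[0,1]$, $(r-1)^2/2$ on $[1,2]$, and $r-3/2$ on $[2,\infty)$. Define the Euclidean norms $r_j(t):=(t_j^2+\|t\|_2^2/J)^{1/2}$, and put
$$\varphi(t):=\sum_{j=1}^Ja_j^2\,\chi\big(r_j(t)/a_j\big).$$
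This function is convex. The lower bound follows from $\chi(r)\ge\max\{0,r-2\}$.

Along any line, $\varphi$ is $C^1$ and piecewise $C^2$. The second derivative of the $j$-th term in the direction $h$ vanishes where $r_j(t)<a_j$. Elsewhere it is at most
$$\frac{2a_j}{r_j(t)}\,r_j(h)^2\le\frac{4a_j}{r_j(t)}\,\|h\|_\infty^2 .$$
Let $i$ be the least index with $r_i(t)\ge a_i$, if there is one. For every $j$, we have $r_j(t)\ge r_i(t)/\sqrt{2J}\ge a_i/\sqrt{2J}$. Hence
$$\sum_{j\ge i}\frac{a_j}{r_j(t)}\le1+\frac{\sqrt{2J}}{4J-1}\le\frac32 .$$
So the second derivative of $\varphi$ is at most $6\|h\|_\infty^2$. □

For $h\in\mathbb R^J$, let $H(h)$ be the block diagonal matrix with blocks $\begin{pmatrix}0&h_j\\h_j&0\end{pmatrix}$, $j\in[J]$, padded with zeros. The next proof uses the known fact that upper bounds on second differences pass to convex envelopes (cf. [11]).

**Proposition 5.1** *Let $2\le p<\infty$ and $0<\eta\le1$. Let $\mathcal V$ be either $\mathbb R^n$ with $n\ge2J$, or $c_{00}$. There are a finite, convex, absolutely symmetric function $\psi$ on $\mathcal V$ and a vector $x=|x|^\downarrow$ supported on $[2J]$, with $1\le\|x\|_\infty\le73J^5/\eta$, such that*
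$$\psi(z+u)+\psi(z-u)-2\psi(z)\le24\|u\|_\infty^2+2\eta(p-1)\|u\|_p^2\qquad(z,u\in\mathcal V), \tag{13}$$
*and, for all $\mu\ge1$ and all $h\in\mathbb R^J$ with $\|h\|_\infty\le a_J$,*
$$\psi\Big(\sigma\big(\mu\operatorname{Diag}(x)\pm H(h)\big)\Big)\ge\psi(\mu x)+\frac{\|h\|_2^2}{3\mu}. \tag{14}$$

**Proof.** Define $g$ and $x$, supported on $[2J]$, by
$$g_{2j}:=2(J-j+1),\quad g_{2j-1}:=g_{2j}+a_j,\qquad x_{2j}:=R\,(J-j+1),\quad x_{2j-1}:=x_{2j}+2a_j,$$
where $R:=2\|g\|_1^2/\eta$. Since $1\le\|g\|_1\le6J^2$, the bounds on $\|x\|_\infty$ hold. For $u\in\mathcal V$, put $t_j(u):=u_{2j-1}-u_{2j}$ and
$$\Theta(u):=\varphi(t(u))+\eta\|u\|_p^2 .$$
We have $\|z+u\|_p^2+\|z-u\|_p^2\le2\|z\|_p^2+2(p-1)\|u\|_p^2$ (see [3]). Together with Lemma 5.1, this shows that $\Theta$ satisfies (13).

We claim that
$$\langle g,\mu x+u\rangle+\Theta(u)\ge\|\mu x+u\|_{[g]}\qquad(\mu\ge1,\ u\in\mathcal V). \tag{15}$$
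Since $\langle g-\pi g,x\rangle\ge0$ for every signed permutation $\pi$, it suffices to prove that
$$\langle\pi g-g,u\rangle\le\Theta(u)+\langle g-\pi g,x\rangle .$$
We consider two cases.

**Case 1:** $\pi g$ arises from $g$ by exchanging the entries $2j-1$ and $2j$ for all $j$ in some set $S$. Then $\langle\pi g-g,u\rangle\le\sum_{j\in S}a_j|t_j(u)|$ and $\langle g-\pi g,x\rangle=2\sum_{j\in S}a_j^2$. So Lemma 5.1 gives the inequality.

**Case 2:** $\pi g$ is not of this form. The sums $\sum_{i\le2j}(g-\pi g)_i$, $j\in[J]$, are nonnegative. For some $j$, the first $2j$ entries of $\pi g$ are not a permutation of those of $g$. The corresponding sum is then at least 1, because $g_{2j}$ exceeds every later entry of $g$, and zero, by at least 1. It follows that
$$\langle g-\pi g,x\rangle\ge R-\|g\|_1\ge\|g\|_1^2/\eta .$$
On the other hand, $\langle\pi g-g,u\rangle\le2\|g\|_1\|u\|_p\le\eta\|u\|_p^2+\|g\|_1^2/\eta$. This proves (15).

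Now define
$$\psi(z):=\inf\Big\{\sum_i\theta_i\big(\langle g,\mu_ix+u^i\rangle+\Theta(u^i)\big)\ \Big|\ z=\sum_i\theta_i\,\pi_i(\mu_ix+u^i)\Big\}.$$
The infimum is over finite convex combinations with coefficients $\theta_i$, signed permutations $\pi_i$, numbers $\mu_i\ge1$ and vectors $u^i\in\mathcal V$. By construction, $\psi$ is convex, absolutely symmetric and less than $+\infty$. By (15), $\psi\ge\|\cdot\|_{[g]}$, with equality at $\mu x$ for all $\mu\ge1$. Replacing every $u^i$ by $u^i\pm\pi_i^{-1}u$ in a representation of $z$ gives representations of $z\pm u$. The linear terms cancel when the two are added, and (13) follows.

Finally, the eigenvalues of the $j$-th block of $\mu\operatorname{Diag}(x)\pm H(h)$ are $\mu x_{2j-1}+d_j$ and $\mu x_{2j}-d_j$, where
$$d_j=\sqrt{\mu^2a_j^2+h_j^2}-\mu a_j\ge\frac{h_j^2}{3\mu a_j}.$$
Hence the weighted Ky Fan norm of this matrix is at least $\mu\langle g,x\rangle+\sum_ja_jd_j$. This proves (14). □

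### 5.2 Lipschitz continuous gradients

Denote
$$\kappa:=\max\{\|z\|_2^2\mid z\in\mathbb R^n,\ \|z\|\le1\}\ \ge1 .$$

**Theorem 5.1** *Let $m\ge n\ge2$, and let $\|\cdot\|$ be an absolutely symmetric norm on $\mathbb R^n$ with $\|e_1\|=1$. All Lipschitz constants are taken from $\|\cdot\|$ to $\|\cdot\|^\circ$.*

(i) *If $f$ is finite, convex and absolutely symmetric, and $\nabla f$ is $L$-Lipschitz, then $\nabla F$ is $18\kappa L$-Lipschitz.*

(ii) *There is such a function $f$ with $L=1$ for which the Lipschitz constant of $\nabla F$ is at least $\kappa/2000$.*

*For the vector $k$-norm, $\kappa=\max\{1,n/k^2\}$.*

**Proof.** (i) Fix $G\in\partial F(X)$, and use the notation of Section 3.2. Let $r=\epsilon_a-\epsilon_b\ne0$ with $a<b$, and let $\pi$ be the associated reflection. Since $\nabla f(\pi x)=\pi g$, (10) gives $\gamma_{ab}\|r\|^\circ\le L\xi_{ab}\|r\|$. Moreover, $\|r\|\le\|r\|_1\le2\|r\|_\infty\le2\|r\|^\circ$. Thus $\gamma_{ab}\le2L\xi_{ab}$ for all $a,b$.

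Apply Lemma 3.1 to the dilated matrices, with $s=\sigma(\widehat H)$. Comparing $\Gamma$ entrywise with the commutator in that lemma, we get $\|\Gamma\|_F\le4L\|\widehat H\|_F$. Hence
$$2\Delta(H)\le T\le4L\|\widehat H\|_F^2=8L\|H\|_F^2\le8\kappa L\|H\|^2 .$$
By (11) and Lemma 2.1, $R_F(H)\le\frac92\kappa L\|H\|^2$. A second application of Lemma 2.1 proves (i).

(ii) Use Proposition 5.1 with $J=\lfloor n/2\rfloor$, $p=2$ and $\eta=1/n$. The second differences of $\psi$ are at most $26\|u\|_\infty^2$. By Lemma 2.1, the gradient of $f:=\psi/104$ is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, and hence from $\|\cdot\|$ to $\|\cdot\|^\circ$.

Let $L'$ be the Lipschitz constant of $\nabla F$. By Lemma 2.1, the second differences of $F$ are at most $L'\|H\|^2$. Since $\|H(h)\|\le2\|h\|$, (14) with $\mu=1$ gives
$$\frac{2\|h\|_2^2}{3\cdot104}\le4L'\|h\|^2$$
for all small $h\in\mathbb R^J$. The $J$ largest entries of a vector in $\mathbb R^n$ carry at least one third of its squared $\ell_2$ norm. So we can choose $h\ne0$ with $\|h\|_2^2\ge\kappa\|h\|^2/3$, and then $L'\ge\kappa/1872$.

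Finally, the dual of the vector $k$-norm is $\max\{\|\cdot\|_\infty,\|\cdot\|_1/k\}$ (cf. [17]). Its unit ball is therefore polar to an intersection, and the unit ball of $\|\cdot\|_{(k)}$ is the convex hull of the $\ell_1$ ball of radius 1 and the $\ell_\infty$ ball of radius $1/k$. This gives the value of $\kappa$. □

The gradient constructed in (ii) is also 1-Lipschitz in the Euclidean norm. By Moreau's characterization [14], it is a proximal mapping. Thus the loss already occurs for Moreau-Yosida regularizations.

### 5.3 Norms of power type 2

**Theorem 5.2** *For every $0<\theta<1$, there are a symmetric sequence space $E$ and a constant $K$ such that $\rho_E(\tau)\le K\tau^2$ for all $\tau>0$, and*
$$\limsup_{\tau\to0}\frac{\rho_{C_E}(\tau)}{\tau^2\log^\theta(1/\tau)}=+\infty .$$
*Moreover, $E^\circ$ has convexity of power type 2, but $C_{E^\circ}$ does not.*

**Proof.** Choose $p>2$ with $1-2/p>\theta$. In this proof, constants may depend on $p$. Put $L:=2p+22$.

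For $\nu\ge1$, let $\psi_\nu$ and $x^\nu$ be given by Proposition 5.1 with $\mathcal V=c_{00}$, $J=2^\nu$ and $\eta=1$. Define
$$t_\nu:=\sqrt{1+L}\,\|x^\nu\|_p,\qquad f_\nu(z):=\frac{\psi_\nu(t_\nu z)-\psi_\nu(0)}{t_\nu^2},\qquad f(z):=\|z\|_p^2+\sum_{\nu\ge1}\frac{f_\nu(z)}{\nu^2}.$$
By (13), the second differences of $f_\nu$ are at most $L\|u\|_p^2$. As $f_\nu$ is even and convex, $0\le f_\nu\le\frac L2\|\cdot\|_p^2$. Hence
$$\|z\|_p^2\le f(z)\le(1+L)\|z\|_p^2,$$
and the second differences of $f$ are at most $3L\|u\|_p^2$.

Let $\mathcal N$ be the norm whose unit ball is $\{f\le1\}$, and let $E$ be the completion of $c_{00}$ under $\mathcal N$. Rescaling a norm does not affect its moduli, so we do not normalize $\mathcal N$. We have $\|z\|_p\le\mathcal N(z)\le\sqrt{1+L}\,\|z\|_p$. Convexity of $f$ along rays also gives
$$\mathcal N(z)\le\max\{1,f(z)\},\qquad f(z)-1\le4(1+L)\big(\mathcal N(z)-1\big)\quad\text{if }1\le\mathcal N(z)\le2. \tag{16}$$

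We first bound $\rho_E$. Let $z,h\in\mathbb R^n$ with $\mathcal N(z)=1$ and $\mathcal N(h)\le\tau\le1/2$. The restriction of $f$ to $\mathbb R^n$ is differentiable. Let $w$ be its gradient at $z$. Then $\langle w,z\rangle\ge1$, and $w/\langle w,z\rangle$ is a norming functional of $z$. Hence
$$h=\alpha z+u,\qquad\text{where }|\alpha|\le\tau,\quad\langle w,u\rangle=0,\quad\mathcal N(u)\le2\tau.$$
By (16) and the bound on the second differences,
$$\mathcal N(z\pm h)=(1\pm\alpha)\,\mathcal N\Big(z\pm\frac u{1\pm\alpha}\Big)\le1\pm\alpha+\frac{3L\|u\|_p^2}{1\pm\alpha}\le1\pm\alpha+24L\tau^2 .$$
Thus $\rho_E(\tau)\le24L\tau^2$ for $\tau\le1/2$. For larger $\tau$, this bound follows from $\rho_E(\tau)\le\tau$.

Next, fix a large $\nu$, and let $J=2^\nu$. By the choice of $t_\nu$, there is $\mu\in[1,\sqrt{1+L}]$ with $f(\mu x^\nu/t_\nu)=1$. Let $h:=(a_J,\dots,a_J)$ and
$$Z:=\frac{\mu\operatorname{Diag}(x^\nu)}{t_\nu},\qquad H:=\frac{H(h)}{t_\nu},\qquad\tau_\nu:=\mathcal N(\sigma(H)).$$
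Then $\tau_\nu$ is comparable to $J^{1/p}a_J/t_\nu$. Since $t_\nu\ge1$ is bounded by a polynomial in $J$, we have $\tau_\nu\to0$ and $\log(1/\tau_\nu)=O(\nu J)$.

The matrices $Z+H$ and $Z-H$ have the same singular values. By convexity, no term of $f\circ\sigma$ is smaller at $Z\pm H$ than at $Z$. Applying (14) to the $\nu$-th term, we get
$$f\big(\sigma(Z\pm H)\big)\ge1+\frac{Ja_J^2}{3\mu\nu^2t_\nu^2}\ge1+c\,\nu^{-2}J^{1-2/p}\tau_\nu^2 .$$
By (16), $\rho_{C_E}(\tau_\nu)\ge c\,\nu^{-2}J^{1-2/p}\tau_\nu^2$. As $J=2^\nu$ and $1-2/p>\theta$, the upper limit is infinite.

The last assertion follows from Proposition 2.2(i), applied to $\mathbb R^n$ and to the $n\times n$ matrices for every $n$. □

## 6 Conclusions

In this paper, we have shown that uniform convexity and uniform smoothness pass from a symmetric vector norm to the corresponding unitarily invariant norm, and that power type 2 is the only power type that can be lost. Both the positive results and the counterexamples rest on the weighted $k$-norm. We have not tried to optimize the absolute constants. We end with three remarks.

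i) Theorem 4.1 also holds for permutation invariant convex functions of the eigenvalues of a Hermitian matrix. One uses Theorem 3.1 without dilation, taking $\epsilon_a=e_a$ in the proof of Theorem 3.2, so that all the reflections are transpositions.

ii) Theorem 5.2 shows that the logarithm in Theorem 4.2(i) cannot be replaced by a smaller power of it. We do not know whether a single space $E$ attains the full logarithm.

iii) We have treated matrices and compact operators only. The corresponding question for symmetric spaces of measurable operators over a semifinite von Neumann algebra [5, 6, 18] is not addressed here.
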